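\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\post}{post}

\begin{document}
\title[Equivocation of Hidden Markov Chains]{Rational exponents for the
equivocation of Hidden Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropy rate of a finite Hidden Markov Chain is an explicit quantity
minus the equivocation $h(X|Y)$. We show that if the parameters are
analytic in $p$ and the hidden chain is irreducible for small $p>0$, then
the equivocation either vanishes or is $p^{\alpha+o(1)}$ as $p\to0$, with
$\alpha$ rational. Nothing is assumed about the limiting chain or channel.
The corresponding statement for the error in reconstructing a hidden state
is false. Under a separation condition, which holds for rare transitions
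seen through a statistically distinguishing channel, we find the exact
order $p^\alpha|\log p|^\beta$.
\end{abstract}

\maketitle

Fix finite sets $S$ and $T$ and write $k=|S|$. A Hidden Markov Chain is
specified by weights $w(i,y,j)\ge0$, giving the probability that from
$i\in S$ the chain moves to $j\in S$ and outputs $y\in T$. We require the
transition matrix $P_{ij}=\sum_yw(i,y,j)$ to be irreducible, and denote its
invariant distribution by $\pi$. Let $(X_n)$ and $(Y_n)$ be the stationary
sequences of states and outputs, with $Y_n$ produced on the step from
$X_{n-1}$ to $X_n$. A Markov chain seen through a memoryless channel $Q$ is
the case $w(i,y,j)=P_{ij}Q_{jy}$. The entropy rate of the output is
\[
 h(Y)=-\sum_{i,y,j}\pi_i\,w(i,y,j)\log w(i,y,j)-h(X|Y),
\]
so the only part that is not explicit is the \emph{equivocation}
$h(X|Y)=\lim\frac1nH(X_0^n|Y_1^n)$.

By an \emph{analytic family} we mean weights that are real analytic
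functions of $p$ near $0$ and define a Hidden Markov Chain for all small
$p>0$. The chain at $p=0$ may be reducible, transitions may be rare on
many different scales, and rows of the channel may coincide or approach
one another. The rare transition, rare spike, small noise and large noise
regimes are all of this form.

An \emph{edge} is a triple $(i,y,j)$ of positive weight. A \emph{path} $a$
is a sequence of consecutive edges. It has a length $|a|$, an output word,
and a weight $W(a)$, the product of the weights of its edges. If $a$ starts
at $i$, we put $\PP(a)=\pi_iW(a)$. A \emph{pair path} is a pair $(a,b)$ of
paths with the same output; at each time it occupies a \emph{pair state}
$u\in S^2$. A \emph{diamond} is a pair path of length at least two whose
sides are in the same state at the first and last times, and at no other
time. If there is no diamond, a path is determined by its output and its
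endpoints, and so $h(X|Y)=0$. In an analytic family the set of edges is the
same for all small $p>0$.

\begin{thm}\label{thm:main}
For every analytic family that has a diamond, there is a rational number
$\alpha\ge0$ such that
\[
 h(X|Y)=p^{\alpha+o(1)}\qquad\text{as }p\to0.
\]
\end{thm}

This rests on an estimate for a single chain, which needs two definitions.
For a set $\mathcal A$ of nonempty paths, let $N_{\mathcal A}(x)$ be the
largest number of subpaths of $x$ that belong to $\mathcal A$ and occupy
disjoint sets of steps. With $E_n=(X_{n-1},Y_n,X_n)$, the \emph{rate} of
$\mathcal A$ is $\rho(\mathcal A)=\lim\frac1n\EE N_{\mathcal A}(E_1^n)$.
Call a diamond $\gamma=(a,b)$ \emph{short} if $W(a)\le W(b)$ and its length
is at most $m_0=2^{k^2}$. Given $t\colon S^2\to[1,\infty]$, let
$\mathcal P_\gamma(t)$ consist of the paths obtained from $a$ as follows:
at each intermediate time, with $\gamma$ at $u$ say, insert any closed path
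of length less than $t(u)$, possibly empty. Let $\mathcal P(t)$ be the union
of these sets over all short diamonds, and put
\[
 R(t)=\rho(\mathcal P(t)).
\]
This is the frequency of a simple pattern in the Markov chain $(E_n)$.

Next, let $M_y(i,j)$ be the total weight of the paths from $i$ to $j$ with
output word $y$. Given $L>1$, we define the \emph{lifetime} $\tau(u)$ of a
pair state $u=(i,i')$ by
\begin{gather*}
 O_n(u)=\sum_{y\in T^n}\min\bigl(M_y(i,i),M_y(i',i')\bigr),\\
 \tau(u)=\inf\Bigl\{t\in\mathbb N\colon
 \frac1t\sum_{n=0}^{t-1}O_n(u)<\frac1L\Bigr\}.
\end{gather*}
It measures how long loops at $i$ and loops at $i'$ remain both likely and
hard to tell apart. It is symmetric in $i$ and $i'$, and $L<\tau(u)\le\infty$
because $O_0(u)=1$.

\begin{thm}\label{thm:uniform}
There are constants $L_0$ and $C$, depending only on $|S|$ and $|T|$, with
the following property. For every Hidden Markov Chain, with least positive
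weight $w_*$ say, and every $L\ge L_0+\log(1/w_*)$,
\[
 L^{-C}R(\tau)\le h(X|Y)\le L^CR(\tau).
\]
\end{thm}

When the limiting model separates different paths quickly, we can identify
the logarithmic factor as well. Call an analytic family \emph{separating}
if the matrix
\begin{equation}\label{eq:B}
 B_{(i,i'),(j,j')}=\sum_{y\in T}\sqrt{w(i,y,j)\,w(i',y,j')}
 \qquad(i\ne i',\ j\ne j')
\end{equation}
has spectral radius less than $1$ at $p=0$. For a path $a$, define
$\ord(a)$ and $c(a)>0$ by $\PP(a)\sim c(a)p^{\ord(a)}$. We write $f\asymp g$
when $f/g$ is bounded away from $0$ and $\infty$.

\begin{thm}\label{thm:exact}
For every separating analytic family that has a diamond,
\[
 h(X|Y)\asymp p^\alpha|\log p|^\beta\qquad\text{as }p\to0,
\]
where $\alpha$ is the minimum of $\max(\ord(a),\ord(b))$ over all diamonds
$(a,b)$, and $\beta$ is as follows. Call a diamond \emph{critical} if
$\ord(b)<\ord(a)=\alpha$. If there is none, then $\beta=0$. Otherwise
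$\beta=1+d$, where $d\ge0$ is the order of the pole at $z=1$ of the
rational function $\sum_{(a,b)\text{ critical}}c(a)z^{|a|}$.
\end{thm}

Blackwell \cite{Blackwell} expressed $h(Y)$ as an integral against a
measure that is seldom explicit, and much later work has treated one
asymptotic regime at a time. Jacquet, Seroussi and Szpankowski \cite{JSS}
and Zuk, Kanter and Domany \cite{ZKD} studied small noise, and Ordentlich
and Weissman \cite{OW} studied several regimes for binary chains. Han and
Marcus \cite{HM} obtained expansions in $p^j$ and $p^j\log p$ when the
matrices $M_y$, $y\in T$, have rank at most one at $p=0$. These expansions
are finer than our estimates where they apply, but the rank condition
generally fails for rare transitions.

The closest earlier result is that of Peres and Quas \cite{PQ}, which
sharpened bounds of Nair, Ordentlich and Weissman \cite{NOW} and of
Chigansky \cite{Chigansky}. They took $P=I+pA$ and a fixed channel with
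distinct rows, which they called statistically distinguishing. They proved
that $h(X|Y)=O(p)$, and that this is sharp if two distinct states joined by
a transition share an output. Their families are separating, since $B$ is
diagonal at $p=0$ with entries $\sum_y\sqrt{Q_{iy}Q_{i'y}}<1$. Under their
extra condition, Theorem \ref{thm:exact} gives $\alpha=1$ and $\beta=0$. It
also settles the remaining case, in which either $\alpha\ge2$ or there is
no diamond. For instance, allow the transitions $0\to1\to2\to0$ and
$0\to3\to0$, let the states $0,1,2$ output their own names, and let $3$
output $1$ or $2$ with equal probability. Then
$h(X|Y)\asymp p^3|\log p|^3$.

Without separation, the orders of individual diamonds do not determine the
exponent. Suppose that state $0$ outputs a special symbol and moves at once
to $1$ or $2$ with equal probability. Let these two states output coin
tosses with biases $\frac12$ and $\frac12+p$, and return to $0$ with
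probability $p^3$. Both sides of every diamond then have order $6$. However,
with $L=|\log p|^2$ the lifetime of $(1,2)$ is $p^{-2+o(1)}$, and Theorem
\ref{thm:uniform} gives $\alpha=4$.

Peres and Quas bounded the equivocation by reconstructing $X$ from $Y$. In
their setting the error in estimating $X_0$ from all of $Y$ is also $O(p)$,
whereas the filtering error has order $p|\log p|$ (see \cite{KZ}). One might
therefore expect Theorem \ref{thm:main} to hold for the reconstruction
error too. It does not.

\begin{prop}\label{prop:irrational}
There is an analytic family with four states and two outputs for which the
least probability of error in estimating $X_0$ from $(Y_n)_{n\in\mathbb Z}$
is $p^{2-\nu+o(1)}$, where $\nu=\log2/\log(3/2)$ is irrational.
\end{prop}

The exponent $\nu$ comes from large deviations, much like those found by
Derrida and Hilhorst \cite{DH} for products of random matrices. Theorem
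\ref{thm:main} says that irrational exponents of this kind never reach the
leading order of the equivocation. For families that are not separating we
do not determine the factor $p^{o(1)}$, and we do not know whether $\alpha$
must be an integer.

We now outline the argument. Any diamond breaks into boundedly many single
steps and loops, each loop spending a fixed fraction of its time at its base
point. Loops much longer than the lifetime of their base point are very
unlikely. So a decoder who is told where the patterns $\mathcal P$ occur
needs very little else to recover the path. Conversely, a second moment
argument shows that the loops in such a pattern can be made confusable at
little cost in probability. This gives Theorem \ref{thm:uniform}.

For Theorem \ref{thm:main} the difficulty is that lifetimes are not
algebraic quantities. We show that a lifetime matters only if it is shorter
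than the time needed for an ambiguity to occur inside the loop. Over such
times the output nearly determines the path. A finite automaton can then
remove the spurious paths, which makes the generating function of the
overlaps approximately rational. The exponent $\alpha$ is finally the fixed
point of a non-increasing piecewise linear map with rational coefficients.

Some of the ingredients are classical. Diamonds characterize finite-to-one
codes in symbolic dynamics \cite[Section 8.1]{LM}. The second moment
argument is modelled on the threshold theorem for small subgraphs of a
random graph \cite{Bollobas}. The upper bound in Theorem \ref{thm:exact}
starts from a union bound over error events, as for convolutional codes
\cite{Viterbi}.

We write $\PP_o$ for the law of the chain started at $o$, and say that a
path \emph{contains} $\mathcal A$ if it has a subpath in $\mathcal A$. The
rate is subadditive under unions, and is at most the probability that a
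member of $\mathcal A$ starts at time $0$. Since
$\EE N_{\mathcal A}(E_1^n)$ is superadditive in $n$,
\begin{equation}\label{eq:rate}
 \pi_o\,\PP_o(E_1^n\text{ contains }\mathcal A)\le n\rho(\mathcal A).
\end{equation}
For a path $x$ from $i$ to $j$ with output $y$, put
$\post(x)=W(x)/M_y(i,j)$. Then
$h(X|Y)=-\lim\frac1n\EE\log\post(E_1^n)$. Moreover $\post(x)$ is at most
the product of the values of $\post$ on any disjoint subpaths of $x$, so
\begin{equation}\label{eq:post}
 h(X|Y)\ge s\,\rho(\mathcal A)\qquad
 \text{if $\post\le e^{-s}$ on $\mathcal A$.}
\end{equation}

Until Theorem \ref{thm:uniform} is proved, $c$ and $C$ denote positive
constants depending only on $|S|$ and $|T|$, which may change from line to
line. The constant $L_0\ge32k^4$ is taken large in terms of them. We may
assume that there is a diamond, since otherwise $R(\tau)=h(X|Y)=0$. Our
first lemma is a converse to \eqref{eq:rate}.

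\begin{lem}\label{lem:start}
If $\rho(\mathcal A)>0$, there are a state $o$ and an integer
$n\le8k^3\pi_o/\rho(\mathcal A)$ such that
$\PP_o(E_1^n\text{ contains }\mathcal A)\ge1/(2k)$.
\end{lem}

\begin{proof}
Put $\eta=\rho(\mathcal A)/(4k^3)$ and $n_o=\lceil\pi_o/\eta\rceil$. If the
lemma fails, then $\PP_o(E_1^{n_o}\text{ contains }\mathcal A)<1/(2k)$
whenever $\pi_o\ge\eta$. Cut the stationary path into consecutive segments.
A segment starting at $o$ ends as soon as it (i) has length $n_o$, (ii)
reaches a state $j$ with $\pi_j>\pi_o$, or (iii) contains $\mathcal A$. Its
type is the first of these that applies. If $\pi_o<\eta$, the type is
always (i).

Let $\sigma$ be the expected number of segments begun in the first $N$
steps. Every edge of a type (i) segment from $o$ leaves a state $j$ with
$\pi_j\le\pi_o$. The expected number of such segments completed by time $N$
is therefore at most $Nk\pi_o/n_o\le Nk\eta$. The expected number of type
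(iii) is at most $\sigma/(2k)$, and no $k$ consecutive segments have type
(ii). Hence $\sigma\le k(Nk^2\eta+\sigma/(2k)+1)$, that is,
$\sigma\le2k^3\eta N+2k$. Every occurrence of a member of $\mathcal A$
includes the last edge of a segment. So
$\rho(\mathcal A)\le2k^3\eta=\rho(\mathcal A)/2$, a contradiction.
\end{proof}

A pair path of length $n\ge0$ is a \emph{dense loop at $u$} if it starts and
ends at $u$, and is at $u$ for at least $(n+1)/k^2$ of the times
$0,\dots,n$.

\begin{lem}\label{lem:factor}
Every pair path can be written as $z_0f_1z_1\cdots f_mz_m$ with
$m\le m_0-2$, where the $f_j$ are single steps and the $z_j$ are dense
loops.
\end{lem}

\begin{proof}
We show by induction that $m\le2^d-2$ suffices if $d$ pair states are
visited. Let $u$ be the most visited one. The part between the first and
last visits to $u$ is a dense loop. Removing it and the steps adjacent to
it leaves at most two pair paths, both avoiding $u$, and
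$2(2^{d-1}-2)+2=2^d-2$.
\end{proof}

Apply this to a diamond with its first and last steps set aside. Deleting
the loops, and exchanging the two sides if necessary, leaves a short
diamond. In particular short diamonds exist. Since $\pi_i\ge w_*^k/k$ for
all $i$, \eqref{eq:rate} gives, for every short $\gamma=(a,b)$ and every
$t$,
\begin{equation}\label{eq:floor}
 \rho(\mathcal P_\gamma(t))\ge\PP(a)/|a|\ge e^{-CL}.
\end{equation}

\begin{lem}\label{lem:long}
There is a set $\mathcal F$ of paths, with $\rho(\mathcal F)\le Ce^{-cL^2}$,
such that every dense loop at any $u$ of length at least $L^2\tau(u)$ has a
side in $\mathcal F$.
\end{lem}

\begin{proof}
Fix $u=(i,i')$ with $t=\tau(u)<\infty$, and let $n\ge L^2t$. Divide the
times $0,\dots,n$ into $q=\lceil(n+1)/t\rceil$ consecutive blocks of size at
most $t$. For a path $x$ of length $n$, let $D_1(x)$ count the pairs of
times $r\le r'$ in a common block such that $x$ is at $i$ at both times, and
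the output $y$ between them satisfies $M_y(i,i)\le M_y(i',i')$. Define
$D_2(x)$ in the same way, using the state $i'$ and the condition
$M_y(i,i)>M_y(i',i')$.

If $(a,b)$ is a dense loop at $u$ of length $n$, each pair of visits to $u$
in a common block is counted by $D_1(a)$ or by $D_2(b)$. By the
Cauchy--Schwarz inequality,
\[
 D_1(a)+D_2(b)\ge\frac{(n+1)^2}{2k^4q}\ge\frac{qt^2}{8k^4}.
\]
So one side belongs to the set $\mathcal F_u$ of paths, of any length
$n\ge L^2t$, for which $\max(D_1,D_2)\ge qt^2/(16k^4)$.

For the random path $E_1^n$, each block contributes between $0$ and $t^2$
to $D_1$. Given the earlier blocks, its expected contribution is at most
$t\sum_{s<t}O_s(u)<t^2/L\le t^2/(32k^4)$. The same holds for $D_2$. The
Azuma--Hoeffding inequality gives $\PP(E_1^n\in\mathcal F_u)\le2e^{-cn/t}$,
and summing over $n$ gives $\rho(\mathcal F_u)\le Cte^{-cL^2}$. Trivially
$\rho(\mathcal F_u)\le1/t$. Take the geometric mean of these two bounds,
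and let $\mathcal F$ be the union of the sets $\mathcal F_u$.
\end{proof}

\begin{lem}\label{lem:plant}
Both $h(X|Y)$ and $R(\tau)$ are at least $L^{-C}R(L^2\tau)$.
\end{lem}

\begin{proof}
Choose a short diamond $\gamma=(a,b)$ for which
$\eta=\rho(\mathcal P_\gamma(L^2\tau))\ge cR(L^2\tau)$. By Lemma
\ref{lem:start} and \eqref{eq:floor}, there are $o$ and
$n\le C\pi_o/\eta\le e^{CL}$ such that, under $\PP_o$, the path $E_1^n$
contains $\mathcal P_\gamma(L^2\tau)$ with probability at least $1/(2k)$.
By \eqref{eq:rate}, it contains $\mathcal F$ with probability at most
$Ce^{CL-cL^2}<1/(4k)$.

Call $E_1^n$ \emph{lucky} if there are times $0=n_0<n_1<\dots<n_r\le n$,
with $r\le2m_0$, such that
\[
 \prod_{l=1}^rw(E_{n_l})(n_l-n_{l-1})<\epsilon.
\]
Prescribed edges occur at prescribed distinct times with probability at
most the product of their weights. Summing over the edges and the gaps, the
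probability of being lucky is at most
$\epsilon\sum_{r\le2m_0}(k^2|T|(1+\log n))^r$. This is less than $1/(4k)$
for a suitable $\epsilon=L^{-C}$.

Hence there is a path $x$ from $o$, of length at most $n$, that ends with a
member of $\mathcal P_\gamma(L^2\tau)$, is not lucky, and does not contain
$\mathcal F$. Regard the part of $x$ preceding that member as a pair path
with equal sides, and apply Lemmas \ref{lem:factor} and \ref{lem:long} to
it. We obtain
\[
 x=z_1e_1z_2e_2\cdots z_me_m,\qquad m\le2m_0,
\]
where the path $e_1\cdots e_m$ ends with $a$ and the $z_j$ are closed. Let
$e_1'\cdots e_m'$ be $e_1\cdots e_m$ with this final $a$ replaced by $b$,
and let $u_j=(i_j,i_j')$ be the pair of initial states of $e_j$ and $e_j'$.
Then $|z_j|<L^2\tau(u_j)$ for all $j$. Put
$t_j=\min(|z_j|+1,\tau(u_j)-1)$, so that $|z_j|+1\le L^3t_j$.

Call a closed path at $i_j$ \emph{good for $j$} if its output $y$ satisfies
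$M_y(i_j',i_j')\ge M_y(i_j,i_j)/(2L)$. The other outputs contribute at most
$1/(2L)$ to each $O_s(u_j)$. As $t_j<\tau(u_j)$, the good paths of length
less than $t_j$ have total weight at least $t_j/(2L)$. Let $Z$ be the number
of integer vectors $s$, with $0\le s_j<t_j$, for which the chain started at
$o$ begins with a path
\begin{equation}\label{eq:planted}
 \zeta_1e_1\cdots\zeta_me_m,\qquad
 \text{$\zeta_j$ good for $j$ and of length $s_j$.}
\end{equation}
Writing $\Pi=\prod_jt_jw(e_j)$, we have $\EE_oZ\ge(2L)^{-m}\Pi$.

For two vectors $s$ and $s'$, let $J$ be the set of $j$ such that $s'$
places $e_j$ at one of the $m$ times at which $s$ places $e_1,\dots,e_m$.
Both vectors are counted by $Z$ with probability at most
$\prod_jw(e_j)\prod_{j\notin J}w(e_j)$. For $j\in J$, let $j^-$ be the
preceding element of $J\cup\{0\}$, and put $t_j^*=\max_{j^-<l\le j}t_l$.
Given $s$ and $J$, there are at most $m^m$ choices for the times at which
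$s'$ places the $e_j$ with $j\in J$. These times fix the sums
$\sum_{j^-<l\le j}s_l'$. So there are at most
$m^m\prod_lt_l/\prod_{j\in J}t_j^*$ choices of $s'$, and
\[
 \EE_oZ^2\le m^m\Pi^2\sum_J\prod_{j\in J}\frac1{w(e_j)t_j^*}.
\]
In $x$, the time from $e_{j^-}$ (or from the start, if $j^-=0$) to $e_j$ is
at most $mL^3t_j^*$. Since $x$ is not lucky, each product in the last
display is at most $L^C$. It follows that
$\PP_o(Z>0)\ge(\EE_oZ)^2/\EE_oZ^2\ge L^{-C}$.

The paths \eqref{eq:planted} have length at most $n$, so by \eqref{eq:rate}
they form a set of rate at least $L^{-C}\pi_o/n\ge L^{-C}\eta$. Each of them
contains $\mathcal P_\gamma(\tau)$, which proves the bound on $R(\tau)$.
Finally, compare a path \eqref{eq:planted} with all the paths
$\zeta_1'e_1'\cdots\zeta_m'e_m'$ in which $\zeta_j'$ is closed at $i_j'$ and
has the same output as $\zeta_j$. They differ from it, and have the same
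output and endpoints. Since $W(b)\ge W(a)$, their total weight is at least
$(2L)^{-m}$ times its weight. Thus $\post\le1/(1+(2L)^{-m})$ on the paths
\eqref{eq:planted}, and \eqref{eq:post} gives the bound on $h(X|Y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
The lower bound is contained in Lemma \ref{lem:plant}. We prove the upper
bound in a stronger form that will be needed later. For $\eta>0$ and
$u=(i,i')$, put
\[
 \tau_\eta(u)=\min\Bigl(\tau(u),\,
 \max\bigl(1,\min(\pi_i,\pi_{i'})/\eta\bigr)\Bigr).
\]
Let $\mathcal G_\eta$ be the set of paths that, for some $i$, have length
$n\ge\max(1,\pi_i/\eta)$ and visit $i$ at least $n/k^2$ times. Each visit
belongs to at most two members of a disjoint collection, so
$\rho(\mathcal G_\eta)\le2k^3\eta$. Set $\tau_0=\tau$ and
$\mathcal G_0=\emptyset$, and let
\[
 \mathcal U_\eta=\mathcal P(L^2\tau_\eta)\cup\mathcal F\cup\mathcal G_\eta.
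\]

We claim that of any two distinct paths with the same output and endpoints,
at least one contains $\mathcal U_\eta$. Indeed, they include a diamond,
which is a short diamond with dense loops inserted. If each of these loops
has length less than $L^2\tau_\eta(u)$, where $u$ is its base point, then
one side of the diamond is in $\mathcal P(L^2\tau_\eta)$. Otherwise one of
the loops has a side in $\mathcal F$ or in $\mathcal G_\eta$.

Now scan a path $x$ of length $n$ from the left. Each time a member of
$\mathcal U_\eta$ is completed, record the current edge and its position,
and start afresh after it. This records $N_{\mathcal U_\eta}(x)$ edges. The
pieces between them do not contain $\mathcal U_\eta$, so by the claim $x$ is
determined by its output, its endpoints and the record. In particular, for
given output and endpoints,
\begin{equation}\label{eq:count}
 \#\{x\colon N_{\mathcal U_\eta}(x)=j\}\le\binom njk^{2j}.
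\end{equation}
By concavity, $h(X|Y)\le r\log(ek^2/r)$ with $r=\rho(\mathcal U_\eta)$. By
\eqref{eq:floor} and Lemma \ref{lem:long}, we have $r\ge e^{-CL}$ and
$\rho(\mathcal F)\le R(L^2\tau_\eta)$. Therefore
\begin{equation}\label{eq:upper}
 h(X|Y)\le CL\bigl(R(L^2\tau_\eta)+\eta\bigr).
\end{equation}
Taking $\eta=0$ and applying Lemma \ref{lem:plant} finishes the proof.
\end{proof}

From now on constants may depend on the family, and $p$ is small.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $L=|\log p|^2$. Applying \eqref{eq:post} to the lighter side of a
diamond shows that $p^C\le h(X|Y)\le\log k$. Also $h(X|Y)$ is continuous in
$p>0$, because $h(Y)$ lies between $\frac1nH(Y_1^n|X_0)$ and
$\frac1nH(Y_1^n)$, which differ by at most $\frac1n\log k$. Hence the limit
points of $\log h(X|Y)/\log p$ as $p\to0$ form a compact interval in
$[0,\infty)$. It suffices to prove that each limit point $\alpha$ is
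rational, since the interval is then a single point.

We work along a sequence of values of $p$ on which
$h(X|Y)=p^{\alpha+o(1)}$ and $\log\tau(u)/|\log p|$ converges to some
$\lambda(u)\in[0,\infty]$ for every $u$. For $u=(i,i')$, define the integer
$v(u)$ by $\min(\pi_i,\pi_{i'})\asymp p^{v(u)}$.

We first find a continuous, piecewise affine function $\Phi$ on
$[0,\infty)^{S^2}$, with finitely many pieces and integer coefficients,
such that
\begin{equation}\label{eq:Phi}
 R(t)=p^{\Phi(\xi)+o(1)}\quad
 \text{whenever $2L\le t(u)=p^{-\xi(u)+o(1)}$ for all $u$.}
\end{equation}
For each $u$, give each step a \emph{$u$-mark} with probability
$\kappa_u\in(0,\frac12]$, independently of everything else. A \emph{soft
occurrence} is an occurrence of a member of $\mathcal P(\infty)$ that can
be parsed so that no closed path inserted at a pair state $u$ carries a
$u$-mark. Let $\tilde R(\kappa)$ be the rate of soft occurrences.

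A finite deterministic automaton reading edges and marks can detect the
first soft occurrence, by keeping the set of all partial matches. If it
restarts after each detection, it counts a largest disjoint collection. By
ergodicity, the frequency of detections is almost surely
$\tilde R(\kappa)$. Together with $X_n$, the automaton forms a finite
Markov chain whose graph does not depend on $p$ or $\kappa$. Fix a
recurrent class that it can reach. By the Markov chain tree theorem
\cite[Chapter 6, Lemma 3.1]{FW}, the stationary probabilities on this class
are proportional to sums of products of transition probabilities. So
$\tilde R(\kappa)$ is a ratio of two fixed polynomials, with non-negative
coefficients, in the $w(e)$, $\kappa_u$ and $1-\kappa_u$. If
$\kappa_u=p^{\xi(u)+o(1)}$, it follows that
$\tilde R(\kappa)=p^{\Phi(\xi)+o(1)}$, where $\Phi$ is a difference of two
minima of finitely many integer affine functions.

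With $\kappa=1/(2t)$, an occurrence of $\mathcal P(t)$ is soft with
probability at least $2^{-m_0}$. With $\kappa=L/t$, a soft occurrence
outside $\mathcal P(t)$ includes at least $t(u)$ consecutive steps without
a $u$-mark, for some $u$. Hence
\[
 \tilde R(L/t)-k^2e^{-L}\le R(t)\le2^{m_0}\tilde R(1/(2t)).
\]
This proves \eqref{eq:Phi}. It also follows that $\Phi$ is non-increasing
in each coordinate.

Now take $\eta=p^{\alpha+\epsilon}$. Lemma \ref{lem:plant} and
\eqref{eq:upper} give $R(L^2\tau_\eta)=p^{\alpha+o(1)}$. Using
\eqref{eq:Phi} and letting $\epsilon\to0$, we obtain
\begin{equation}\label{eq:fixed}
 \alpha=\Phi(\xi^*),\qquad
 \xi^*(u)=\begin{cases}
 \lambda(u)&\text{if }\lambda(u)<\alpha-v(u),\\
 (\alpha-v(u))^+&\text{otherwise.}
 \end{cases}
\end{equation}
We shall show that $\lambda(u)$ is rational in the first case. Granting
this, replace $(\alpha-v(u))^+$ by $(s-v(u))^+$ in the second case. Then
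$\Phi(\xi^*)$ becomes a continuous, non-increasing, piecewise affine
function of $s$ with rational coefficients. Immediately to the right of
$\alpha$ it has the form $r_0-r_1s$, with $r_0$ and $r_1\ge0$ rational. By
\eqref{eq:fixed}, $\alpha=r_0/(1+r_1)$, as required.

So fix $u=(i,i')$ with $\lambda=\lambda(u)<\alpha-v(u)$, and suppose that
$\lambda$ is irrational. Put
\[
 3\epsilon=\alpha-v(u)-\lambda,\qquad
 n_1=\lceil p^{-\lambda-\epsilon}\rceil,\qquad t=\min(L^2\tau,n_1).
\]
Let $\xi$ be the exponent vector of $t$, as in \eqref{eq:Phi}. Lemma
\ref{lem:plant} gives $\Phi(\xi)\ge\alpha$. Choose a rational vector
$\xi'$, strictly larger than $\xi$ in every coordinate, with
$\Phi(\xi')>\alpha-\epsilon$, and use marks with $\kappa=p^{\xi'}$. For some
$\delta>0$, a given occurrence of $\mathcal P(t)$ fails to be soft with
probability at most $p^\delta$. Fix an integer $K$ such that
$p^{K\delta}\le n_1^{-4}$ for small $p$. For a path $x$, let $\omega(x)$ be
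the probability that none of $K$ independent markings of $x$ has a soft
occurrence. Then:
\begin{enumerate}
\item[(a)] $\omega(xx')\le\omega(x)\omega(x')$ for consecutive paths $x$
and $x'$;
\item[(b)] $\omega(x)\le n_1^{-4j}$ if $N_{\mathcal P(t)}(x)\ge j$;
\item[(c)] $\EE_r(1-\omega(E_1^n))\le Kn_1\tilde R(\kappa)/\pi_r\le
p^\epsilon$ for $r\in\{i,i'\}$ and $n\le n_1$, by \eqref{eq:rate} for marked
paths;
\item[(d)] $\omega(e_1\cdots e_n)$ is a fixed row sum of a product
$A_{e_1}\cdots A_{e_n}$ of matrices of fixed size whose entries are
polynomials in $\kappa$, as one sees by running $K$ copies of the automaton.
\end{enumerate}

For states $r$ and $r'$, define a vector in $\ell^2(T^n)$ by
\[
 \sigma_n^{rr'}(y)=\sum_x\omega(x)\sqrt{W(x)},
\]
the sum being over paths from $r$ to $r'$ with output $y$. We split this sum
according to $N(x)=N_{\mathcal U_0}(x)$. Suppose that $n\le n_1$, so that
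subpaths in $\mathcal P(L^2\tau)$ belong to $\mathcal P(t)$. If $N(x)=j$,
then $x$ has at least $j/2$ disjoint subpaths in $\mathcal P(t)$, or at
least $j/2$ in $\mathcal F$. By \eqref{eq:rate} and Lemma \ref{lem:long},
the probability of containing $\mathcal F$ is at most $n_1^{-8}$ from every
starting state. So (b) and the strong Markov property give
\[
 \EE_r\bigl(\omega(E_1^n)^2;\,N(E_1^n)=j\bigr)\le2n_1^{-4j}
 \qquad(r\in S,\ j\ge1).
\]
By \eqref{eq:count} and the Cauchy--Schwarz inequality, the part of
$\sigma_n^{rr'}$ with $N=j$ has squared norm at most $2(k^2n_1^{-3})^j$. The
parts with $j\ge1$ therefore have total norm at most $1/n_1$.

The part with $N=0$ has at most one term for each $y$, so it lies between
$0$ and $\sqrt{M_y(r,r')}$. Thus $\|\sigma_n^{rr'}\|\le2$. If
$r=r'\in\{i,i'\}$, the squared distance of this part from the vector
$(\sqrt{M_y(r,r)})_y$ is at most $\EE_r(1-\omega^2\mathbf 1_{N=0})$, which
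is $O(p^\epsilon)$ by (c) and the last display. Writing
\[
 U_n=\langle\sigma_n^{ii},\sigma_n^{i'i'}\rangle,\qquad
 V_n=\sum_{y\in T^n}\sqrt{M_y(i,i)M_y(i',i')},
\]
we conclude that $U_n=V_n+O(p^{\epsilon/2})$ uniformly for $n\le n_1$. For
larger $n$, cutting paths into pieces of length at most $n_1$ and using (a)
gives $U_n\le(2k)^{2\lceil n/n_1\rceil}$.

Let $\theta=(\log L)/\tau(u)=p^{\lambda+o(1)}$. Since
$\theta n_1\ge p^{-\epsilon/2}$, the terms with $n>n_1$ below are
negligible, and
\[
 G:=\theta\sum_{n\ge0}(1-\theta)^nU_n
 =\theta\sum_{n\ge0}(1-\theta)^nV_n+O(p^{\epsilon/2}).
\]
We have $O_n(u)\le V_n\le\min(1,\sqrt{2O_n(u)})$. By the definition of the
lifetime, the average of $O_n(u)$ over $n<\lfloor1/\theta\rfloor$ is at
least $1/L$, while its average over $n<\tau(u)$ is less than $1/L$. Hence
\begin{equation}\label{eq:G}
 \frac cL\le G\le(\log L)\sqrt{\frac2L}+\frac2L.
\end{equation}

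On the other hand, $U_n$ is the sum of
$\omega(x)\omega(x')\sqrt{W(x)W(x')}$ over pair paths $(x,x')$ of length $n$
from $u$ to $u$. By (d), it is a fixed linear functional of the $n$th power
of a matrix of fixed size. As $\xi'$ is rational, the entries of this matrix
are convergent power series in $p^{1/q}$ for some integer $q$. By Cramer's
rule, $G\,D(\theta)=D'(\theta)$, where $D\not\equiv0$ and $D'$ are
polynomials with such series as coefficients. Because $\lambda$ is
irrational, the nonzero terms of either polynomial have distinct exponents
in $p$, so one of them dominates. Therefore $G\sim c_0p^r\theta^j$ for some
$c_0\ne0$, $r\in\mathbb Q$ and $j\in\mathbb Z$. By \eqref{eq:G},
$G=p^{o(1)}$, so $r+j\lambda=0$, which forces $r=j=0$. Then $G\to c_0\ne0$,
contradicting the upper bound in \eqref{eq:G}. Thus $\lambda$ is rational.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
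Write $\ell=|\log p|$. We begin with three observations. First, a subpath
has order at most that of the whole path. So by the definition of $\alpha$,
\begin{equation}\label{eq:unique}
 \begin{gathered}
 \text{two paths of order less than $\alpha$ with the same}\\
 \text{output and endpoints are equal.}
 \end{gathered}
\end{equation}
Second, if a path has order at least $r$, this is already accounted for by
its initial state and at most $r$ of its edges. Hence
\begin{equation}\label{eq:ord}
 \PP(\ord(E_1^n)\ge r)\le C_rn^rp^r.
\end{equation}
Third, write the weight of an edge $e$ as $p^{d_e}f_e(p)$ with $f_e(0)>0$,
and put $\bar w(e)=p_0^{d_e}\max_{[0,p_0]}f_e$. For small fixed $p_0$, the
matrix \eqref{eq:B} formed from $\bar w$ has spectral radius less than some
$\vartheta<1$. Also $w(e)\le(p/p_0)^{d_e}\bar w(e)$ for $p\le p_0$. Summing
over diamonds of length $n$ with $\ord(a)+\ord(b)\ge r$, we get
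\begin{equation}\label{eq:bhatt}
 \sum\sqrt{\PP(a)\PP(b)}\le C_rp^{r/2}\vartheta^n.
\end{equation}

Let $\mathcal C$ be the set of first sides of critical diamonds. By
\eqref{eq:unique}, each belongs to just one critical diamond. Let $c_n$ be
the sum of $c(a)$ over $a\in\mathcal C$ of length $n$. The series
$\sum c_nz^n$ is rational, because critical diamonds are the paths between
specified vertices of a finite graph that records the pair state and the two
orders so far. By \eqref{eq:ord} it converges for $|z|<1$. If
$\mathcal C\ne\emptyset$, it is asymptotic to a positive multiple of
$(1-z)^{-d}$ as $z\uparrow1$, and the Hardy--Littlewood Tauberian theorem
gives $\sum_{n\le N}c_n\asymp N^d$. For $a\in\mathcal C$ we have
$\PP(a)=c(a)p^\alpha(1+O(p))^{|a|+1}$. So for every fixed $s>0$,
\begin{equation}\label{eq:mass}
 \sum_{a\in\mathcal C,\ |a|\le s\ell}\PP(a)\asymp p^\alpha\ell^d.
\end{equation}

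For the upper bound, any path with the same output and endpoints as $x$ is
obtained from $x$ by switching sides along disjoint diamonds. So
$1/\post(x)\le\prod(1+W(b)/W(a))$, the product being over all diamonds
$(a,b)$ and all occurrences of $a$ in $x$. It follows that
\[
 h(X|Y)\le\sum_{(a,b)}\PP(a)\log\bigl(1+W(b)/W(a)\bigr).
\]
Each term is at most $\sqrt{\PP(a)\PP(b)}$. By \eqref{eq:bhatt}, the
diamonds with $\ord(a)+\ord(b)\ge2\alpha$ contribute $O(p^\alpha)$, and so
do those longer than $s\ell$ if $s$ is large.

In each remaining diamond, name the sides so that
$\ord(b)<\alpha\le\ord(a)<2\alpha$. By \eqref{eq:unique}, $a$ determines
$b$. Since $W(a)\ge c^{|a|}p^{2\alpha}$, the terms for $(a,b)$ and $(b,a)$
add up to at most $C\ell\,\PP(a)$. By \eqref{eq:ord}, those with
$\ord(a)>\alpha$ contribute $O(p^{\alpha+1}\ell^C)$. The rest are critical
and, if there are any, contribute $O(p^\alpha\ell^{d+1})$ by
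\eqref{eq:mass}. This proves the upper bound.

If there is no critical diamond, some diamond has
$\ord(a)=\ord(b)=\alpha$. Then $\post(a)\le1-c$, and \eqref{eq:post} gives
$h(X|Y)\ge cp^\alpha$. Otherwise, let $\mathcal C'$ consist of the members
of $\mathcal C$ of length at most $s\ell$, where $s$ is so small that
$\post(a)\le W(a)/W(b)\le C^{|a|}p\le p^{1/2}$ on $\mathcal C'$.

Suppose that two different occurrences of members of $\mathcal C'$ share a
step, and let $x$ be their union. Switching sides along one or the other
gives two distinct paths with the same output and endpoints, both of order
less than $\ord(x)$. By \eqref{eq:unique}, $\ord(x)\ge\alpha+1$. So by
\eqref{eq:ord}, the expected number per unit time of occurrences that
overlap another is $O(p^{\alpha+1}\ell^C)$. Together with \eqref{eq:mass},
this gives $\rho(\mathcal C')\ge cp^\alpha\ell^d$, and \eqref{eq:post} gives
$h(X|Y)\ge cp^\alpha\ell^{d+1}$.
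\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:irrational}]
The output is a concatenation of \emph{runs} $0^r1$ with $r\ge0$. Each run
is produced in one of two regimes, and the regime changes after each run
with probability $p^2$. In the two regimes $r$ has the laws
\[
 q_1(r)=2^{-r-1},\qquad
 q_2(r)=(1-p)2^{-r-1}+\tfrac p4\bigl(\tfrac34\bigr)^r.
\]
This needs one state for the first regime and three for the second: one for
the start of a run, and one for each component of the mixture. The weights
are polynomials in $p$. The regime and $Y_0$ determine $X_0$ except with
probability $O(p)$. Since $2-\nu<1$, it suffices to find the error in
estimating the regime.

The squared Hellinger distance between $q_1$ and $q_2$ is comparable to
\[
 \sum_r\frac{(q_1(r)-q_2(r))^2}{q_1(r)+q_2(r)}
 \asymp\sum_r\min\Bigl(p^2\bigl(\tfrac98\bigr)^r,\,
 p\bigl(\tfrac34\bigr)^r\Bigr)\asymp p^\nu,
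\]
the main terms being those with $(3/2)^r\asymp1/p$. Apply a likelihood ratio
test to the $N=\lceil Cp^{-\nu}|\log p|\rceil$ runs after the current one.
For large $C$ it fails with probability at most $p+Np^2$, which gives the
upper bound.

For the lower bound, index time by runs and put
$n=\lfloor cp^{-\nu}\rfloor$. For $1\le j\le n$, consider the two sequences
of regimes on the runs $-n,\dots,n$ that change just once, entering the
second regime at run $1-j$ and at run $j$ respectively. They have the same
probability, which is of order $p^2$. They agree at both ends and disagree
at run $0$. For small $c$, the corresponding laws of the output are within
$\frac12$ in total variation. Summing over $j$, every estimate of the regime
of run $0$ fails with probability at least $c'np^2$. Runs last at least one
step and have bounded mean length, so a bound of the same order holds at
time $0$.
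\end{proof}

\end{document}
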